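\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,bm}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Proposition}{Proposition}[section]
\def\A{\mathbf{A}} \def\B{\mathbf{B}} \def\E{\mathbf{E}} \def\F{\mathbf{F}}
\def\Hm{\mathbf{H}} \def\I{\mathbf{I}} \def\Q{\mathbf{Q}} \def\R{\mathbf{R}}
\def\S{\mathbf{S}} \def\U{\mathbf{U}} \def\V{\mathbf{V}} \def\W{\mathbf{W}}
\def\X{\mathbf{X}} \def\Y{\mathbf{Y}} \def\Z{\mathbf{Z}}
\def\Xh{\widehat{\mathbf{X}}} \def\Uh{\widehat{\mathbf{U}}}
\def\e{\bm{e}} \def\EE{\mathbb{E}} \def\FF{\mathcal{F}} \def\eps{\varepsilon}
\def\tr{\operatorname{tr}} \def\Im{\operatorname{Im}}

\begin{document}

\title{Optimal Recovery of Time-varying Non-transitive Pairwise Comparison Matrices under Arbitrary Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}
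\maketitle

\begin{abstract}
Low-rank skew-symmetric matrices describe pairwise comparisons that may contain preference cycles. Li and Wakin studied their recovery by a non-convex program when pairs are sampled uniformly and one latent factor follows a Gaussian random walk. We give an explicit estimator that allows arbitrary, even adaptive, choices of pairs and any martingale drift, including random walks in both factors. If the final $N\times N$ matrix has rank $2r$ and entries bounded by $a$, the expected total squared error is $O(\sigma_1a\sqrt r\sum_i\sqrt{n_i}+a^2rN)$, where $\sigma_1$ is the noise level and $n_i$ is the expected number of comparisons of item $i$. The bound has no logarithm and no drift parameter. Over long enough horizons it is minimax optimal up to an absolute constant, for every sampling distribution in which no opponent takes more than a $1/r$ share of an item's comparisons. We also recover the matrix at the final time, with an error that is optimal up to logarithmic factors for Gaussian random walks. Under uniform sampling, this error can be smaller than the earlier bound by a factor of nearly $N$.
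\end{abstract}

\section{Introduction}

A pairwise comparison matrix $\X$ records in its $(i,j)$-th entry the advantage of item $i$ over item $j$. If each item has a single score, then $X_{ij}=s_i-s_j$, and rank aggregation becomes the completion of a rank-two skew-symmetric matrix~\cite{GL}. Such a matrix has no preference cycles. The model $\X=\S\Q^\top-\Q\S^\top$ of Yang and Wakin~\cite{YW}, with $\S,\Q\in\mathbb R^{N\times r}$, allows cycles and retains low rank.

Building on Xu and Davenport~\cite{XD}, Li and Wakin~\cite{LW} let $\S$ follow a Gaussian random walk while $\Q$ stays fixed. Their main theorem bounds the final-time error of the global minimizer of a weighted non-convex program, under uniform sampling. They left open the convergence of their algorithm, drift in $\Q$, a varying number of measurements, and unknown or misspecified dynamics. Uniform sampling is a further restriction. Some players compete far more often than others, and opponents are often chosen according to earlier results.

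Later work addresses parts of this problem. Chen, Yang and Yao~\cite{CYY} give a convex method for dynamic matrix recovery, assuming a twice differentiable path and a well-conditioned design. Karl\'e and Tyagi~\cite{KT} and Zanetti~\cite{Za} track transitive scores, and Lee and Chen~\cite{LC} estimate a static non-transitive matrix. For a static matrix, the max-norm handles arbitrary sampling distributions~\cite{SS}. Online matrix prediction~\cite{HKS,Ch,MHT} handles arbitrary sequences of $n$ pairs, with regret of order $\sqrt{Nn}$ against the max-norm unit ball, and \cite{FRS} adapts to the largest row and column counts. We know of no earlier optimal guarantee for a drifting non-transitive matrix under a general schedule.

{\bf Contribution.} We bound the total error of an explicit estimator under any schedule and any martingale drift (Theorem~\ref{thm:online}). We then bound the error at the final time under any unknown sampling distribution (Theorem~\ref{thm:final}), and specialize to the setting of~\cite{LW} (Corollary~\ref{cor:unif}). Our lower bounds hold separately for each sampling distribution (Theorem~\ref{thm:lower}). They also show that the bound stated in~\cite{LW} omits a necessary term. The proofs rest on two steps. The first is a regret bound that adapts to the activity of every item. The second is the observation that expected linear regret against a martingale equals expected linear regret against its final value, so that a static guarantee already controls tracking.

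Several tools are borrowed. The log-determinant potential for matrix prediction comes from~\cite{Ch,MHT}, and its rank-one projections from~\cite{KSD}. Step sizes driven by squared gradients follow~\cite{DHS}, and the self-bounding argument follows~\cite{SST}. Shrinking blocks are used for last-iterate bounds in~\cite{JNN}, and dyadic trees of online learners appear in~\cite{GG,ZCP}. The balance between noise and lag in tracking a random walk is classical~\cite{Wi}.

{\bf Organization.} Section~\ref{sec:prob} describes the model and the estimators. Section~\ref{sec:err} states the guarantees and compares them with~\cite{LW}. Section~\ref{sec:conc} discusses what remains open. The proofs are in the appendices.

{\bf Notation.} We write $\|\cdot\|_F$, $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_{2,\infty}$ for the Frobenius norm, spectral norm, largest absolute entry and largest row norm. Let $\A\wedge\B=\A\B^\top-\B\A^\top$, $\iota=\sqrt{-1}$ and $[N]=\{1,\dots,N\}$, and let $\e_i$ be the standard basis vectors. The letters $C,c$ denote positive absolute constants whose values may change.

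\section{Problem Formulation}\label{sec:prob}

Let $\X^1,\dots,\X^T$ be random real skew-symmetric $N\times N$ matrices. Comparisons $s=1,\dots,n$ take place at fixed times $t_1\le\dots\le t_n$ in $[T]$. Comparison $s$ reveals a pair $(i_s,j_s)$ and the outcome
\[
y_s=\X^{t_s}[s]+z_s,\qquad\text{where }\A[s]\triangleq A_{i_sj_s}.
\]
Let $\FF_s$ be generated by $\{\X^t\}_{t\le t_s}$, the first $s$ pairs and the first $s-1$ outcomes. We assume
\begin{align}
&\EE[z_s\mid\FF_s]=0,\qquad \EE[z_s^2\mid\FF_s]\le\sigma_1^2,\label{eq:noise}\\
&\EE[\X^T\mid\FF_s,y_s]=\X^{t_s}.\label{eq:mart}
\end{align}
The pairs may depend on all earlier outcomes and on the current matrix. Condition~\eqref{eq:noise} includes win/loss outcomes $y_s\in\{\pm1\}$ with mean $\X^{t_s}[s]$. Condition~\eqref{eq:mart} says that the drift is a martingale, and it permits jumps and changing volatility. The main example is
\begin{equation}\label{eq:walk}
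\X^t=\S^t\wedge\Q^t,\qquad \S^t=\S^{t-1}+\E^t,\qquad \Q^t=\Q^{t-1}+\F^t .
\end{equation}
Here $\S^1,\Q^1\in\mathbb R^{N\times r}$ are fixed and unknown. The entries of $\E^t$ and $\F^t$ have laws $\mathcal N(0,\sigma_2^2)$ and $\mathcal N(0,\sigma_3^2)$, and are independent of each other and of the past. The model of~\cite{LW} has $\sigma_3=0$. In that case we put $\Q=\Q^1$ and
\[
\tau\triangleq\sigma_2\|\Q\|_{2,\infty}.
\]

We measure size by a skew-symmetric version of the max-norm,
\[
\gamma(\X)\triangleq\min\big\{\max_iH_{ii}:\ \Hm\succeq0\text{ Hermitian},\ \Im\Hm=\X\big\}.
\]
This is a norm, and
\begin{equation}\label{eq:gamma}
\gamma(\A\wedge\B)\le2\|\A\|_{2,\infty}\|\B\|_{2,\infty},\qquad
\|\X\|_\infty\le\gamma(\X)\le\sqrt{\operatorname{rank}\X}\,\|\X\|_\infty .
\end{equation}
For the first inequality, rescale so that $\|\A\|_{2,\infty}=\|\B\|_{2,\infty}$ and take $\Hm=(\B+\iota\A)(\B+\iota\A)^*$. The second follows from $|H_{ij}|^2\le H_{ii}H_{jj}$. For the third, every real matrix factors as $\X=\A\B^\top$ with $\|\A\|_{2,\infty}\|\B\|_{2,\infty}\le\sqrt{\operatorname{rank}\X}\|\X\|_\infty$~\cite{LMSS}, and skew-symmetry gives $\X=\frac12\A\wedge\B$. For a random matrix we set
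\[
\gamma_p(\X)\triangleq\big(\EE\,\gamma(\X)^p\big)^{1/p},\qquad p=2+\log n .
\]

We build the estimators in four steps.

{\bf Filter.} A filter with step size $\eta$ stores a Hermitian matrix $\W\succ0$, initially $\I$. On a pair $(i,j)$ with $i\ne j$ it acts as follows.
\begin{enumerate}
\item For $l=\min\{i,j\}$ and then $l=\max\{i,j\}$: if $W_{ll}>1$, add $(1-1/W_{ll})\e_l\e_l^\top$ to $\W^{-1}$.
\item Output $2\Im W_{ij}$.
\item On receiving a real feedback $g$, add $\iota\eta g(\e_i\e_j^\top-\e_j\e_i^\top)$ to $\W^{-1}$.
\end{enumerate}

{\bf Bank.} A bank has counters $c_1,\dots,c_N$, initially zero. It also has a filter with step size $2^{-\ell-3}$ for each $\ell\in\mathbb Z$, created when first needed. On a pair $(i,j)$, let $m=\min\{c_i,c_j\}$. If $m=0$ the bank outputs $0$. Otherwise it outputs the value of the filter $\ell$ with $4^\ell\le m<4^{\ell+1}$. On feedback $g$, that filter receives $g$ if $g^2\le m$, and $0$ otherwise. In all cases $g^2$ is then added to $c_i$ and $c_j$. Pairs with $i=j$ get output $0$ and are otherwise ignored.

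{\bf Tracker.} Let $\Uh_s$ be the matrix of outputs that the bank would give in round $s$ for each possible pair. It is skew-symmetric and depends only on earlier rounds. The tracker with center $\R$ and radius $b$ uses the estimate and feedback
\begin{equation}\label{eq:tracker}
\Xh_s=\R+b\,\Uh_s,\qquad g_s=\Xh_s[s]-y_s .
\end{equation}
All updates have rank at most two, and each entry of $\Uh_s$ depends on one $2\times2$ submatrix of one filter. A round therefore takes $O(N^2)$ arithmetic operations.

{\bf Final-time estimator.} The inputs are two numbers $\Gamma,\nu>0$. Let $K$ be the largest integer with $2^{K+1}-1\le T$, and put
\[
I_k=\{t:\ 2^k\le T-t+1<2^{k+1}\},\qquad k=K,K-1,\dots,0 .
\]
Run a fresh tracker on each block $I_k$ in this order, and let $\R_k$ be the average of its estimates. On $I_K$ use center $\mathbf 0$ and radius $3\Gamma$. On $I_k$ with $k<K$ use center $\R_{k+1}$ and radius $6\nu2^{k/2}$. Return $\Xh^T=\R_0$.

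\section{Theoretical Recovery Guarantees}\label{sec:err}

Let $n_i$ be the number of comparisons of item $i$ with other items. Our first result makes no assumption on the schedule.

\begin{Theorem}\label{thm:online}
Assume \eqref{eq:noise}, \eqref{eq:mart} and $\gamma_p(\X^T)\le\Gamma$. The tracker with center $\mathbf 0$ and radius $3\Gamma$ satisfies
\[
\EE\sum_{s=1}^n\big(\Xh_s[s]-\X^{t_s}[s]\big)^2\le C\sigma_1\Gamma\sum_{i=1}^N\sqrt{\EE n_i}+C\Gamma^2N .
\]
If $\operatorname{rank}\X^T\le2r$ and $\|\X^T\|_\infty\le a$ almost surely, one may take $\Gamma=a\sqrt{2r}$.
\end{Theorem}

The only input is $\Gamma$. The tracker needs neither the noise level nor the law of the drift, and there is no incoherence or sample size condition. To recover the matrix at the single time $T$, we let the pairs come from a fixed unknown distribution.

\begin{Definition}
Let $\pi$ be a distribution on $[N]^2$. Under {\em $\pi$-sampling} there are $M$ comparisons at each time, and the $s$-th pair has law $\pi$, independently of $\{\X^t\}_{t\le t_s}$ and of the earlier comparisons. For $i\neq j$ put $\pi_{ij}=\pi(i,j)+\pi(j,i)$, and define
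\[
\|\A\|_\pi^2=\sum_{i,j}\pi(i,j)A_{ij}^2,\qquad \pi_i=\sum_{j\ne i}\pi_{ij},\qquad \kappa=\sum_i\sqrt{\pi_i}\le\sqrt{2N}.
\]
\end{Definition}

The uniform sampling of~\cite{LW} has $\|\A\|_\pi^2=\|\A\|_F^2/N^2$. From now on,
\[
L=\log(2T),\qquad \rho=\sqrt{r+\log(2Nn)}.
\]

\begin{Theorem}\label{thm:final}
Assume \eqref{eq:noise}, \eqref{eq:mart} and $\pi$-sampling, with any $\pi$ and any $M\ge1$. Suppose that $\gamma_p(\X^T)\le\Gamma$ and $\gamma_p(\X^T-\X^t)\le\nu\sqrt{T-t}$ for all $t$. Then the final-time estimator satisfies
\begin{equation}\label{eq:final}
\EE\|\Xh^T-\X^T\|_\pi^2\le C\left(\frac{\sigma_1\Gamma\kappa}{\sqrt{MT}}+\frac{\Gamma^2N}{MT}\right)+C\left(\frac{L\sigma_1\nu\kappa}{\sqrt M}+\frac{L^2\nu^2N}{M}\right).
\end{equation}
In model~\eqref{eq:walk} the hypotheses on the path hold with
\begin{equation}\label{eq:nu}
\nu=C\rho\big(\sigma_2\|\Q^1\|_{2,\infty}+\sigma_3\|\S^1\|_{2,\infty}+\rho\sigma_2\sigma_3\sqrt T\big),\qquad \Gamma=\gamma(\X^1)+\nu\sqrt T .
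\end{equation}
\end{Theorem}

With these values, the second bracket in~\eqref{eq:final} absorbs the first once $T\ge\gamma(\X^1)^2/\nu^2$. In the setting of~\cite{LW}, a spectral estimate in the style of~\cite{KLT} on the block $I_K$ also improves the first bracket for short horizons.

\begin{Corollary}\label{cor:unif}
Consider model~\eqref{eq:walk} with $\sigma_3=0$, uniform sampling and i.i.d.\ $\mathcal N(0,\sigma_1^2)$ noise, where the path, pairs and noise are independent. Suppose $\EE\|\X^T\|_\infty^2\le a^2$ and $MT\ge N\log^2(2N)$. Given $r$ and $\tau$, one can compute in polynomial time a skew-symmetric $\Xh^T$ of rank at most $2r$ with
\begin{equation}\label{eq:unif}
\frac{\EE\|\Xh^T-\X^T\|_F^2}{N^2}\le C\left((\sigma_1^2+a^2)\frac{rN\log(2N)}{MT}+L\rho\,\sigma_1\tau\sqrt{\frac NM}+L^2\rho^2\tau^2\frac NM\right).
\end{equation}
\end{Corollary}

We turn to lower bounds. For $\tau>0$ and each item with $\pi_i>0$, define
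\[
d_i=\frac r{8M\pi_i},\qquad h_i=\max\Big\{\frac{\sigma_1\sqrt{d_i}}\tau,\ d_i\Big\},\qquad
\Phi(\tau)=\tau^2\sum_{i:\,h_i\ge1}\pi_i\min\{h_i,T\}.
\]
Roughly, $h_i$ is the time needed to detect the drift of item $i$.

\begin{Theorem}\label{thm:lower}
Consider $\pi$-sampling with i.i.d.\ $\mathcal N(0,\sigma_1^2)$ noise, where the path, pairs and noise are independent. Suppose $\pi_{ij}\le\pi_i/r$ for all $i\ne j$.
\begin{enumerate}
\item[(i)] For any $\sigma_2,\tau>0$ there is a $\Q$ with $\sigma_2\|\Q\|_{2,\infty}=\tau$ such that the following holds in model~\eqref{eq:walk} with $\sigma_3=0$ and any $\S^1$. For every $t\ge1+T/2$, every estimator $\Xh$ based on the data up to time $t$ has $\EE\|\Xh-\X^t\|_\pi^2\ge c\,\Phi(\tau)$.
\item[(ii)] For any $a>0$ there is a martingale $\X^t=\S^t\wedge\Q$ with rank at most $2r$ and $\|\X^t\|_\infty\le a$ such that the same lower bound holds for every $t\in[T]$, with $\tau=a/(8\sqrt T)$.
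\end{enumerate}
In both cases the estimator may know $\Q$, and for $r=1$ the vector $\Q$ is constant.
\end{Theorem}

The condition on $\pi$ always holds for $r=1$, and it holds for uniform sampling when $r<N$. Call the range where $1\le h_i\le T$ for all $i\in[N]$ the {\em tracking regime}. In this regime
\[
\Phi(\tau)\ge c\big(\sigma_1\tau\kappa\sqrt{r/M}+\tau^2rN/M\big).
\]
Summing (ii) over the $n=MT$ comparisons gives a total error of at least $c(\sigma_1a\kappa\sqrt{rn}+a^2rN)$. Since $\EE n_i=n\pi_i$, {\em Theorem~\ref{thm:online} is minimax optimal up to an absolute constant for each such $\pi$}, over martingales of rank at most $2r$ bounded by $a$. If $\sigma_1$ and all $\pi_i$ are positive, the tracking regime in (ii) includes all sufficiently large $T$. Likewise, (i) shows that for Gaussian walks with fixed $\Q$, the last two terms of~\eqref{eq:final} and~\eqref{eq:unif} are optimal in the tracking regime up to the factor $CL^2\rho^2/r\le CL^2\log(2Nn)$.

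We now compare with \cite[Theorem~3.1]{LW}, whose proof treats $\Q$ as having orthonormal columns. For weights $w_t\ge0$ summing to one, and under a condition on $M$, it states that $\|\Xh^T-\X^T\|_F^2/N^2$ is at most
\begin{equation}\label{eq:LW}
C\max\left\{a^2\sqrt{\frac{\log(2N)\sum_tw_t^2}M},\ \frac{rN\log(2N)}M\sum_tw_t^2\big(\sigma_1^2+a^2+2\sigma_2^2(T-t)\big)\right\}
\end{equation}
with probability $1-O(N^{-1}+TNe^{-N})$. Because $\sum_tw_t^2\ge1/T$, the first term of~\eqref{eq:unif} is at most a constant times~\eqref{eq:LW}. To compare the drift terms, take $r=1$, $\sigma_2=1$ and $T=N$. Let $\Q$ and $\S^1$ be orthogonal unit vectors with $\|\Q\|_\infty=O(N^{-1/2})$. Then $\tau^2\asymp1/N$, and $a^2=C\log N$ bounds $\|\X^T\|_\infty^2$ both in mean and with probability $1-N^{-2}$.

First let $M=N$ and $\sigma_1=N^{-1/2}$. By Cauchy--Schwarz, the last sum in~\eqref{eq:LW} is at least $c/\log N$ for all weights. So~\eqref{eq:LW} is at least a constant, which is the size of the signal. In contrast,~\eqref{eq:unif} is $O(N^{-1}\log^3N)$.

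Next let $M=N^2$, $\sigma_1=\sqrt N$, $w_t=1/T$ and $\Q=\mathbf 1/\sqrt N$. The condition on $M$ in~\cite{LW} holds for large $N$, and~\eqref{eq:LW} is $O(N^{-1}\log N)$. The estimator of~\cite{LW} has entries bounded by $a$, so its expected error would also be $O(N^{-1}\log N)$. But $h_i\asymp\sqrt N$, and Theorem~\ref{thm:lower}(i) gives the lower bound $cN^{-1/2}$. Hence~\eqref{eq:LW} cannot hold in its stated generality, and the middle term of~\eqref{eq:unif} cannot be dropped. The discrepancy arises in the bound on $\sum_tw_t(\X^T-\X^t)$ in~\cite{LW}, which adds the variances of terms that share innovations.

Finally, further logarithmic factors suffice to remove the martingale assumption and to obtain a bound with high probability.

\begin{Proposition}\label{prop:det}
Assume~\eqref{eq:noise}. Let the path be deterministic, with $\gamma(\X^1)\le b_0$ and $\gamma(\X^t-\X^{t'})\le\nu_0\sqrt{|t-t'|}$ for all $t,t'$. There are estimators, using $O(LN^2)$ operations per round, that satisfy the error bounds of Theorems~\ref{thm:online} and~\ref{thm:final} (the latter under $\pi$-sampling) with $\nu=L\nu_0$ and $\Gamma=b_0+\nu\sqrt T$.

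Suppose also that the comparisons are independent, and let $J$ be odd with $32\log(1/\delta)\le J\le M$. Then there is an estimator whose squared error is at most the right side of~\eqref{eq:final}, with $M$ replaced by $\lfloor M/J\rfloor$, with probability at least $1-\delta$.
\end{Proposition}

By Gaussian concentration and a union bound, the path in~\cite{LW} satisfies the increment condition with probability $1-\delta$ for $\nu_0=2\tau(\sqrt r+\sqrt{2\log(NT^2/\delta)})$. The proposition then applies conditionally on the path.

\section{Conclusions}\label{sec:conc}

We have shown that a drifting non-transitive comparison matrix can be tracked by explicit updates under any schedule. Both factors may drift, and the number of comparisons may vary with time. For bounded martingale drift in the tracking regime, the total error is optimal up to a constant for each sampling distribution covered by Theorem~\ref{thm:lower}.

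Some questions remain. The final-time bound is optimal only up to logarithmic factors, and its estimator needs an upper bound $\nu$ on the drift. Outside the tracking regime we claim no optimality. In particular, for general $\pi$ the contribution of the initial matrix decays like $(MT)^{-1/2}$, and we obtain the rate $(MT)^{-1}$ only in the setting of Corollary~\ref{cor:unif}. We also do not settle the convergence of the alternating minimization used in~\cite{LW}.

\begin{thebibliography}{99}\small
\bibitem{GL} D. F. Gleich and L.-H. Lim, ``Rank aggregation via nuclear norm minimization,'' KDD, 2011.
\bibitem{YW} D. Yang and M. B. Wakin, ``Modeling and recovering non-transitive pairwise comparison matrices,'' SampTA, 2015.
\bibitem{XD} L. Xu and M. A. Davenport, ``Dynamic matrix recovery from incomplete observations under an exact low-rank constraint,'' NeurIPS, 2016.
\bibitem{LW} S. Li and M. B. Wakin, ``Recovery guarantees for time-varying pairwise comparison matrices with non-transitivity,'' arXiv:2106.09151, 2021.
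\bibitem{CYY} Z. Chen, Y. Yang, and F. Yao, ``Dynamic matrix recovery,'' arXiv:2305.10524, 2023.
\bibitem{KT} E. Karl\'e and H. Tyagi, ``Dynamic ranking with the BTL model: A nearest neighbor based rank centrality method,'' arXiv:2109.13743, 2021.
\bibitem{Za} L. Zanetti, ``Matrix concentration inequalities for time-inhomogeneous Markov chains,'' arXiv:2605.24445, 2026.
\bibitem{LC} S. M. Lee and Y. Chen, ``Pairwise comparisons without stochastic transitivity: Model, theory and applications,'' arXiv:2501.07437, 2025.
\bibitem{SS} N. Srebro and A. Shraibman, ``Rank, trace-norm and max-norm,'' COLT, 2005.
\bibitem{HKS} E. Hazan, S. Kale, and S. Shalev-Shwartz, ``Near-optimal algorithms for online matrix prediction,'' COLT, 2012.
\bibitem{Ch} P. Christiano, ``Online local learning via semidefinite programming,'' STOC, 2014.
\bibitem{MHT} K. Moridomi, K. Hatano, and E. Takimoto, ``Online linear optimization with the log-determinant regularizer,'' arXiv:1710.10002, 2017.
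\bibitem{FRS} D. J. Foster, A. Rakhlin, and K. Sridharan, ``ZigZag: A new approach to adaptive online learning,'' COLT, 2017.
\bibitem{KSD} B. Kulis, M. A. Sustik, and I. S. Dhillon, ``Low-rank kernel learning with Bregman matrix divergences,'' JMLR, vol.~10, 2009.
\bibitem{DHS} J. Duchi, E. Hazan, and Y. Singer, ``Adaptive subgradient methods for online learning and stochastic optimization,'' JMLR, vol.~12, 2011.
\bibitem{SST} N. Srebro, K. Sridharan, and A. Tewari, ``Smoothness, low noise and fast rates,'' NeurIPS, 2010.
\bibitem{JNN} P. Jain, D. Nagaraj, and P. Netrapalli, ``Making the last iterate of SGD information theoretically optimal,'' COLT, 2019.
\bibitem{GG} P. Gaillard and S. Gerchinovitz, ``A chaining algorithm for online nonparametric regression,'' COLT, 2015.
\bibitem{ZCP} Z. Zhang, A. Cutkosky, and I. Paschalidis, ``Unconstrained dynamic regret via sparse coding,'' NeurIPS, 2023.
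\bibitem{Wi} B. Widrow, J. McCool, M. Larimore, and C. R. Johnson, ``Stationary and nonstationary learning characteristics of the LMS adaptive filter,'' Proc. IEEE, vol.~64, 1976.
\bibitem{LMSS} N. Linial, S. Mendelson, G. Schechtman, and A. Shraibman, ``Complexity measures of sign matrices,'' Combinatorica, vol.~27, 2007.
\bibitem{KLT} V. Koltchinskii, K. Lounici, and A. B. Tsybakov, ``Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion,'' Ann. Statist., vol.~39, 2011.
\bibitem{Tr} J. A. Tropp, ``The expected norm of a sum of independent random matrices: An elementary approach,'' arXiv:1506.04711, 2015.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:online}}

The first two lemmas are deterministic. They hold for every sequence of pairs and feedbacks, and for all comparison matrices $\U$ at once.

\begin{Lemma}\label{lem:filter}
Suppose a filter sees only items from a set $V$, and $\eta|g_s|\le1/4$ for all $s$. Then $\W$ stays positive definite and the outputs satisfy $|u_s|\le2$. Moreover, whenever $\gamma(\U)\le1$,
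\[
\sum_sg_s(u_s-\U[s])\le\frac{|V|\log2}\eta+4\eta\sum_sg_s^2 .
\]
\end{Lemma}

\noindent{\em Proof.} Choose $\Hm\succeq0$ with $\Im\Hm=\U$ and diagonal at most one, and raise its diagonal to one. Keep its $V\times V$ block and replace the other entries by those of $\I$. Put $\W^\star=(\I+\Hm)/2$ and
\[
D(\W)=\tr(\W^{-1}\W^\star)-\log\det(\W^{-1}\W^\star)-N\ge0 .
\]
The $V\times V$ block of $\W^\star$ has eigenvalues at least $1/2$, so $D(\I)=-\log\det\W^\star\le|V|\log2$. Adding a Hermitian matrix $\A$ to $\W^{-1}$ changes $D$ by
\[
\tr(\A\W^\star)-\log\det(\I+\W^{1/2}\A\W^{1/2}).
\]

In Step 1, with $w=W_{ll}>1$, this change is $1-1/w-\log w\le0$. By the Sherman--Morrison formula, the update makes $W_{ll}=1$ and increases no diagonal entry. After Step 1 we thus have $W_{ii},W_{jj}\le1$, and so $|u_s|\le2$.

In Step 3, $\A=\iota\eta g_s(\e_i\e_j^\top-\e_j\e_i^\top)$. Hence $\tr(\A\W^\star)=\eta g_s\U[s]$ and $\tr(\A\W)=\eta g_su_s$. Also
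\[
\|\W^{1/2}\A\W^{1/2}\|_F\le2\eta|g_s|\sqrt{W_{ii}W_{jj}}\le2\eta|g_s|\le\tfrac12,
\]
so $\W$ stays positive definite. Apply $-\log(1+x)\le-x+x^2$, valid for $|x|\le1/2$, to the eigenvalues of $\W^{1/2}\A\W^{1/2}$. The change in $D$ is at most $\eta g_s(\U[s]-u_s)+4\eta^2g_s^2$. Summing over $s$ and using $D\ge0$ proves the lemma. \hfill$\square$

\medskip
Let $G_i$ be the sum of $g_s^2$ over the rounds that compare $i$ with another item. This is the final value of the counter $c_i$.

\begin{Lemma}\label{lem:bank}
Whenever $\gamma(\U)\le1$, a bank satisfies
\[
\sum_sg_s(\Uh_s-\U)[s]\le26\sum_i\sqrt{G_i}.
\]
\end{Lemma}

\noindent{\em Proof.} Rounds with $i_s=j_s$ or $g_s=0$ contribute nothing. Charge every other round to one of its two items whose counter equals the minimum $m$.

\smallskip\noindent{\bf Case I: $g_s^2>m$.} The round contributes at most $3|g_s|$. The square root of the charged counter grows by $\sqrt{m+g_s^2}-\sqrt m\ge(\sqrt2-1)|g_s|$. These rounds therefore contribute at most $\frac3{\sqrt2-1}\sum_i\sqrt{G_i}\le7.3\sum_i\sqrt{G_i}$.

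\smallskip\noindent{\bf Case II: $g_s^2\le m$.} The feedback goes to a filter $\ell$, and $|g_s|<2^{\ell+1}$, so Lemma~\ref{lem:filter} applies. This filter sees only the $N_\ell$ items with $G_i\ge4^\ell$. Consider its Case II rounds that are charged to item $i$. We have $c_i\ge4^\ell$ before the first of them and $c_i<2\cdot4^{\ell+1}$ after the last. Their squared feedbacks thus sum to at most $7\cdot4^\ell$. Filter $\ell$ contributes at most
\[
2^{\ell+3}N_\ell\log2+4\cdot2^{-\ell-3}\cdot7\cdot4^\ell N_\ell\le9.1\cdot2^\ell N_\ell .
\]
Finally, $\sum_\ell2^\ell N_\ell=\sum_i\sum_{\ell:\,4^\ell\le G_i}2^\ell\le2\sum_i\sqrt{G_i}$. Adding the two cases proves the lemma. \hfill$\square$

\medskip
Now fix a block of consecutive comparisons. The sums and the quantities $G_i,n_i$ below refer to this block. Let $\R,\Z$ be square-integrable skew-symmetric matrices that are $\FF_s$-measurable for all $s$ in the block. Consider estimates $\Xh_s=\R+\V_s$, where $\V_s$ is bounded, skew-symmetric and $\FF_s$-measurable. Put
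\[
\eps_s=(\Xh_s-\X^{t_s})[s],\qquad g_s=\Xh_s[s]-y_s=\eps_s-z_s .
\]
The property we need is
\begin{equation}\label{eq:star}
\EE\sum_sg_s(\V_s-\X^{t_s}+\Z)[s]\le\Lambda\sum_i\sqrt{\EE G_i}.
\end{equation}

\begin{Lemma}\label{lem:mart}
Assume \eqref{eq:noise}, \eqref{eq:mart} and $\gamma_p(\X^T-\Z)\le b/3$. Then the tracker with center $\R$ and radius $b$ satisfies~\eqref{eq:star} with $\Lambda=27b$.
\end{Lemma}

\noindent{\em Proof.} All terms are integrable, since $\X^T$ and hence $\X^{t_s}$ are square integrable. The feedback $g_s$ and the $s$-th pair are determined by $\FF_s$ and $y_s$. Therefore~\eqref{eq:mart} gives
\[
\EE\big(g_s\X^{t_s}[s]\big)=\EE\big(g_s\X^T[s]\big).
\]
So the left side of~\eqref{eq:star} equals $\EE\sum_sg_s(b\Uh_s-\U)[s]$ for the single matrix $\U=\X^T-\Z$.

Let $\xi=(\gamma(\U)-b)_+$. By scaling, $\U=\U'+\U''$ with $\gamma(\U')\le b$ and $\|\U''\|_\infty\le\gamma(\U'')=\xi$. Apply Lemma~\ref{lem:bank} to $\U'/b$ on each sample path, and Cauchy--Schwarz to the terms with $\U''$. This gives
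\[
\sum_sg_s(b\Uh_s-\U)[s]\le(26b+\xi\sqrt n)\sum_i\sqrt{G_i}.
\]
Since $p\ge2$, we have $\EE\xi^2\le b^2\,\EE(\gamma(\U)/b)^p\le3^{-p}b^2\le b^2/n$. Taking expectations and using Cauchy--Schwarz once more gives~\eqref{eq:star}. \hfill$\square$

\begin{Lemma}\label{lem:block}
Under~\eqref{eq:noise} and~\eqref{eq:star}, the error $\mathcal E=\EE\sum_s\eps_s^2$ satisfies
\[
\mathcal E\le\EE\sum_s\big((\R-\Z)[s]\big)^2+2\Lambda\Big(\sigma_1\sum_i\sqrt{\EE n_i}+\sqrt{2N\mathcal E}\Big).
\]
\end{Lemma}

\noindent{\em Proof.} Let $\Delta_s=(\R-\Z)[s]$. The $s$-th term of~\eqref{eq:star} is $(\eps_s-z_s)(\eps_s-\Delta_s)$. Both $\eps_s$ and $\Delta_s$ are $\FF_s$-measurable, so its mean is
\[
\EE\,\eps_s(\eps_s-\Delta_s)\ge\tfrac12\EE\eps_s^2-\tfrac12\EE\Delta_s^2 .
\]
Let $\mathcal E_i$ be the part of $\mathcal E$ that comes from comparisons of item $i$. Then $\sum_i\mathcal E_i\le2\mathcal E$, and~\eqref{eq:noise} gives $\EE G_i\le\sigma_1^2\EE n_i+\mathcal E_i$. Hence $\sum_i\sqrt{\EE G_i}\le\sigma_1\sum_i\sqrt{\EE n_i}+\sqrt{2N\mathcal E}$. \hfill$\square$

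\medskip
To prove Theorem~\ref{thm:online}, take $\R=\Z=\mathbf 0$ and $\Lambda=81\Gamma$. Since $\mathcal E$ is finite and $2\Lambda\sqrt{2N\mathcal E}\le\mathcal E/2+4\Lambda^2N$, we obtain
\[
\mathcal E\le4\Lambda\sigma_1\sum_i\sqrt{\EE n_i}+8\Lambda^2N .
\]
The last assertion of the theorem follows from~\eqref{eq:gamma}. \hfill$\square$

\section{Proofs of Theorem~\ref{thm:final} and Corollary~\ref{cor:unif}}\label{app:final}

{\bf (1) The recursion.} Block $I_k$ contains $m_k=2^kM$ comparisons. Let $\Z_k$ be the average of $\X^t$ over $t\in I_k$, so that $\Z_0=\X^T$. Define
\[
\alpha_k^2=\EE\|\R_k-\Z_k\|_\pi^2,\qquad f_k^2=\frac1{m_k}\sum_{s:\,t_s\in I_k}\EE\eps_s^2 .
\]
The $s$-th pair is independent of $(\Xh_s,\X^{t_s})$, so $\EE\eps_s^2=\EE\|\Xh_s-\X^{t_s}\|_\pi^2$. Convexity then gives $\alpha_k\le f_k$.

For $k<K$, the triangle inequality gives $\gamma_p(\X^T-\Z_{k+1})\le2\nu2^{k/2}$. Apply Lemmas~\ref{lem:mart} and~\ref{lem:block} on $I_k$ with $\R=\R_{k+1}$ and $\Z=\Z_{k+1}$. Here $\Lambda=C\nu2^{k/2}$ and $\EE n_i=m_k\pi_i$. Dividing by $m_k$ yields
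\[
f_k^2\le\alpha_{k+1}^2+\frac{C\nu}{\sqrt M}\big(\sigma_1\kappa+\sqrt Nf_k\big).
\]
The coefficient of $\alpha_{k+1}^2$ is exactly one, so the errors of the blocks only add. With $f=\max_{k<K}f_k$, iteration gives $f^2\le\alpha_K^2+CK\nu(\sigma_1\kappa+\sqrt Nf)/\sqrt M$. Solving for $f$ and using $K\le CL$, we get
\begin{equation}\label{eq:rec}
\EE\|\R_0-\X^T\|_\pi^2=\alpha_0^2\le2\alpha_K^2+C\left(\frac{L\sigma_1\nu\kappa}{\sqrt M}+\frac{L^2\nu^2N}M\right).
\end{equation}
This is trivial if $K=0$. It holds for any square-integrable skew-symmetric $\R_K$ computed from block $I_K$. For our choice of $\R_K$, the proof of Theorem~\ref{thm:online} applied to $I_K$ gives $\alpha_K^2\le C(\sigma_1\Gamma\kappa/\sqrt{m_K}+\Gamma^2N/m_K)$. Since $m_K>MT/4$, this proves~\eqref{eq:final}.

\medskip\noindent{\bf (2) Gaussian walks.} The innovations in~\eqref{eq:walk} are centered and independent, so~\eqref{eq:mart} holds. For an $N\times r$ standard Gaussian matrix, the norm $\|\cdot\|_{2,\infty}$ is $1$-Lipschitz and has mean at most $\sqrt r+\sqrt{2\log N}$. By Gaussian concentration its $L^{2p}$ norm is at most $C\rho$. Now~\eqref{eq:nu} follows from~\eqref{eq:gamma}, Cauchy--Schwarz and the identity
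\[
\X^T-\X^t=(\S^T-\S^t)\wedge\Q^T+\S^t\wedge(\Q^T-\Q^t).
\]

\medskip\noindent{\bf (3) Uniform sampling.} Let $\mathcal P(\A)$ keep the $r$ largest $2\times2$ blocks in the real Schur form of $(\A-\A^\top)/2$. This is a best approximation of rank at most $2r$ to that matrix. Hence, for skew-symmetric $\Z$ of rank at most $2r$, the distance from $\mathcal P(\A)$ to $\Z$ is at most twice the distance from $\A$ to $\Z$, in both the spectral and Frobenius norms. Put $m=m_K$ and
\[
\Y=\frac{N^2}m\sum_{s:\,t_s\in I_K}y_s\e_{i_s}\e_{j_s}^\top,\qquad \R_K=\mathcal P(\Y).
\]
Because $\Q$ is fixed, $\Z_K$ has rank at most $2r$. Thus $\|\R_K-\Z_K\|_F^2\le16r\|\Y-\Z_K\|^2$.

For independent centered $N\times N$ matrices $\A_s$, \cite[Theorem~I]{Tr} gives
\[
\EE\Big\|\sum_s\A_s\Big\|^2\le Cv\log(2N)+C\log^2(2N)\,\EE\max_s\|\A_s\|^2,
\]
where $v=\max\{\|\sum_s\EE\A_s\A_s^\top\|,\|\sum_s\EE\A_s^\top\A_s\|\}$. Condition on the path and let $\bar a=\max_t\|\X^t\|_\infty$. Then $\Y$ has mean $\Z_K$, and its centered summands satisfy
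\[
v\le(\sigma_1^2+\bar a^2)\frac{N^3}m,\qquad \EE\max_s\|\A_s\|^2\le C(\sigma_1^2+\bar a^2)\frac{N^4\log(2m)}{m^2}.
\]
Since $m\ge N\log^2(2N)/4$, we have $N\log(2N)\log(2m)\le Cm$. Doob's inequality for the submartingale $\|\X^t\|_\infty$ gives $\EE\bar a^2\le4a^2$. Therefore
\[
\alpha_K^2\le C(\sigma_1^2+a^2)\frac{rN\log(2N)}{MT}.
\]
Insert this in~\eqref{eq:rec} with $\nu=C\rho\tau$ and $\kappa\le\sqrt{2N}$, and return $\mathcal P(\R_0)$. This proves the corollary. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}

{\bf (1) Choosing $\Q$.} For a coloring $\chi:[N]\to[r]$, let $D_{il}=\sum_{j\ne i:\,\chi(j)=l}\pi_{ij}$. Call $(i,l)$ {\em light} if $D_{il}\le4\pi_i/r$. For a uniformly random coloring, $\EE D_{il}=\pi_i/r$, and the hypothesis on $\pi$ gives
\[
\EE D_{il}^2\le(\pi_i/r)^2+\frac1r\sum_{j\neq i}\pi_{ij}^2\le2(\pi_i/r)^2 .
\]
For $\pi_i>0$ it follows that $\EE[D_{il};\,(i,l)\text{ not light}]\le r\,\EE D_{il}^2/(4\pi_i)\le\pi_i/(2r)$. So some coloring satisfies
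\begin{equation}\label{eq:color}
\tau^2\sum_{(i,l)\text{ light},\ h_i\ge1}D_{il}\min\{h_i,T\}\ge\tfrac12\Phi(\tau).
\end{equation}
Fix it, and let row $j$ of $\Q$ be $q\,\e_{\chi(j)}^\top$, with $q=\tau/\sigma_2$ in (i) and $q=1$ in (ii). Writing $\theta^t_{il}=qS^t_{il}$, we have
\[
X^t_{ij}=\theta^t_{i\chi(j)}-\theta^t_{j\chi(i)} .
\]
In both parts the paths $\theta_{il}$ will be independent. Let $v_{il}$ be the least mean squared error in estimating $\theta^t_{il}$ from the data up to time $t$ and all the other paths. For $i\ne j$, any estimate of $X^t_{ij}$ has mean squared error at least $\max\{v_{i\chi(j)},v_{j\chi(i)}\}$. Hence
\begin{equation}\label{eq:reduce}
\EE\|\Xh-\X^t\|_\pi^2\ge\tfrac12\sum_{i,l}D_{il}v_{il}.
\end{equation}
Given the other paths, each comparison is a noisy observation of $\pm\theta_{il}$ with probability $D_{il}$, and otherwise carries no information about $\theta_{il}$. By~\eqref{eq:color} and~\eqref{eq:reduce}, it suffices to prove $v_{il}\ge c\tau^2\min\{h_i,T\}$ for light $(i,l)$ with $h_i\ge1$.

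\medskip\noindent{\bf (2) A scalar bound.} Let $\xi$ be either $\mathcal N(0,v)$ or uniform on $\{\pm\sqrt v\}$. Suppose we observe $\beta_k\xi+z_k$ for $k=1,\dots,J$, with known $|\beta_k|\le1$. For $\sigma_1>0$ put $\lambda=v\sum_k\beta_k^2/\sigma_1^2$. The Bayes risk is $v/(1+\lambda)$ in the first case. In the second case it is $v(1-\EE\tanh(\lambda+\sqrt\lambda\zeta))$ with $\zeta\sim\mathcal N(0,1)$. Both are at least $v(1-\lambda)$, because $\tanh$ is odd and $1$-Lipschitz. The risk is also nonnegative, and it equals $v$ when $J=0$. It is therefore at least
\[
v\big(1-J\min\{1,v/\sigma_1^2\}\big),
\]
where the minimum is read as $1$ if $\sigma_1=0$.

Take $v=\tau^2h$ with $h\le h_i$, and let $J$ count the observations of a light $\theta_{il}$ in at most $h$ time steps. Then $\EE J\le MhD_{il}\le h/(2d_i)$. By the definition of $h_i$,
\[
\min\{1,v/\sigma_1^2\}\,\EE J\le\tfrac12\min\Big\{\frac{h_i}{d_i},\ \frac{\tau^2h_i^2}{\sigma_1^2d_i}\Big\}\le\tfrac12 .
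\]
So the expected Bayes risk is at least $\tau^2h/2$.

\medskip\noindent{\bf (3) Part (i).} Let $h=\lfloor\min\{h_i,t-1\}\rfloor\ge\frac14\min\{h_i,T\}$, and let $\xi=\theta_{il}^t-\theta_{il}^{t-h}\sim\mathcal N(0,\tau^2h)$. Reveal the path up to time $t-h$ and the bridge $\theta_{il}^{t-h+k}-\theta_{il}^{t-h}-(k/h)\xi$ for $1\le k\le h$. These are independent of $\xi$. What remains is the problem in Step (2), so $v_{il}\ge\tau^2h/2$.

\medskip\noindent{\bf (4) Part (ii).} Set $\theta_{il}\equiv0$ if $\pi_i=0$ or $h_i<1$. Otherwise let $h=\lfloor\min\{h_i,T\}\rfloor$. Start $\theta_{il}$ at zero before time $1$. At times $1,1+h,1+2h,\dots$, add $\pm\tau\sqrt h$ with an independent fair sign, and stop forever once $|\theta_{il}|\ge a/4$. This is a martingale with $|\theta_{il}|\le3a/8$, so $\|\X^t\|_\infty\le a$.

We have $\EE(\theta_{il}^T)^2\le\lceil T/h\rceil\tau^2h\le a^2/32$. By Chebyshev's inequality, the path stops with probability at most $1/2$. Given $t$, reveal the path before the latest scheduled jump time $t_0\le t$. If it has not stopped, estimating that jump is the problem in Step (2), because $t-t_0+1\le h$. Thus $v_{il}\ge\tau^2h/4$. \hfill$\square$

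\section{Proof of Proposition~\ref{prop:det}}

The proofs of the two error bounds use~\eqref{eq:mart} only to obtain~\eqref{eq:star}. They need $\Lambda\le C\Gamma$ when $\Z=\mathbf 0$, and $\Lambda\le C\nu2^{k/2}$ on $I_k$ when $\Z=\Z_{k+1}$. We obtain these bounds with a different $\V_s$.

Let the block be a time interval $I$ of length $h$. Put $H=\lceil\log_2h\rceil$, and suppose $\gamma(\X^{\min I}-\Z)\le b$. For $0\le j\le H$, cut $I$ from the left into pieces of length $2^j$, the last one possibly shorter. Let $t(j)$ be the first time in the level-$j$ piece that contains $t$. Then
\[
\X^t-\Z=(\X^{\min I}-\Z)+\sum_{j<H}\big(\X^{t(j)}-\X^{t(j+1)}\big).
\]
The $j$-th summand is constant on each level-$j$ piece and has norm at most $\nu_02^{j/2}$.

Run a fresh bank on each piece. Scale its output by $b$ at level $H$, and by $\nu_02^{j/2}$ at level $j<H$. Let $\V_s$ be the sum of the $H+1$ active scaled outputs, and give all these banks the same feedback $g_s$. Level $j<H$ has at most $2^{H-j}$ pieces. By Lemma~\ref{lem:bank} and Cauchy--Schwarz over the pieces, it contributes at most $26\nu_02^{H/2}\sum_i\sqrt{G_i}$ to the sum in~\eqref{eq:star}. Hence~\eqref{eq:star} holds with
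\[
\Lambda=26\big(b+H\nu_0\sqrt{2h}\big).
\]
Take $b=b_0+\nu_0\sqrt T$ when $\Z=\mathbf 0$, and $b=2\nu_02^{k/2}$ when $\Z=\Z_{k+1}$. This proves the first assertion.

For the second, run $J$ copies of the estimator on disjoint sets of $\lfloor M/J\rfloor$ comparisons per time step, and take the entrywise median. Let $B$ be the bound on the expected squared error of one copy, and call a copy good if its squared error is at most $8B$. The copies are independent, and each is good with probability at least $7/8$. By Hoeffding's inequality, at least $3J/4$ of them are good with probability at least $1-e^{-J/32}\ge1-\delta$. At each entry, at least half of all copies have an absolute error no smaller than that of the median. On the event above, at least $J/4$ good copies therefore do. Summing over the entries with weights $\pi$, the squared error of the median is at most $(4/J)\cdot J\cdot8B=32B$. \hfill$\square$

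\end{document}
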